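# On the number of pairwise exchanges needed to solve a class of integer programming problems

Claude

*Autonomous unpublished manuscript*

A method of local improvement may be certain to reach the optimum and still be slow in getting there. We ask how fast the method of Burr and Graham [4] is. The answer turns out to depend on whether the number of parts is a power of two and, when it is, on a continued fraction.

Their problem is as follows. Fix an irrational $\alpha>0$. A *bundle* is a point $x=(m,n)$ with nonnegative integer coordinates $m(x),n(x)$. It represents $m$ items of size $1$ and $n$ items of size $\alpha$, and its *load* is $\ell(x)=m+\alpha n$. An *allocation* is a list $A=(x_1,\dots,x_r)$ of bundles with a prescribed sum $(M,N)$. One wishes to minimize $\sum f(\ell(x_i))$, where $f$ is strictly convex. A *simple improvement* replaces two bundles by two others with the same sum whose loads are closer together.

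Burr and Graham proved that, up to order, exactly one allocation $A^*$ with the given sum admits no simple improvement, and that $A^*$ is optimal for every $f$. They proposed making simple improvements until $A^*$ is reached, but did not consider how many are needed. If the improvements are chosen with foresight, the number can be bounded without reference to $M$, $N$ or $\alpha$.

**THEOREM 1:** For every irrational $\alpha>0$ and $r\ge2$, any allocation can be made optimal by at most $2r-3$ simple improvements.

Without foresight, the natural move is to divide a pair as evenly as possible. The *best split* at positions $i<j$ replaces $x_i,x_j$ by the two bundles with the same sum whose loads are closest, and puts the heavier in position $j$. A *schedule* is a finite list of pairs of positions, fixed in advance, at which best splits are to be made.

Consider allocations with $M+N\le B$, where $B\ge2$. Let $T(B)$ be the worst-case number of best splits needed to reach the optimum when the pairs are chosen as well as possible. Let $\overline T(B)$ be the worst-case expected number when the pairs are chosen independently and uniformly at random. Clearly $T\le\overline T$.

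**THEOREM 2:** For every irrational $\alpha>0$ and $r\ge2$ we have $\overline T(B)=O(r^9\log B)$. Moreover, one schedule of length $O(r^{10}\log B)$ optimizes all allocations with $M+N\le B$ for all irrational $\alpha>0$. The implied constants are absolute.

Write $\alpha=[a_0;a_1,a_2,\dots]$, with convergents $p_j/q_j$, and put
$$K(B)=2+\max_{j\ge0}\ \min(a_{j+1},\,B/q_j).$$

**THEOREM 3:** Fix an irrational $\alpha>0$ and $r\ge3$. Up to factors depending on $\alpha$ and $r$, both $T(B)$ and $\overline T(B)$ are of order $\log B$ if $r$ is not a power of two, and of order $\log K(B)$ if it is. In the latter case the order is $\log\log B$, as $B\to\infty$, for almost every $\alpha$.

**THEOREM 4:** Let $\alpha>0$ be irrational and $r\ge3$. There is a schedule which optimizes every allocation, whatever $M$ and $N$ may be, if and only if $r$ is a power of two and $\alpha$ has bounded partial quotients.

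Thus with four parts there is such a schedule for $\alpha=\sqrt2$, but none for $\alpha=e$.

The closest earlier results concern items of a single size. Theorem 1 corresponds to the classical fact that $r-1$ transfers suffice [7]. Schedules which balance every input are the counting and smoothing networks of Aspnes, Herlihy and Shavit [2]. These exist for powers of two, and Aharonson and Attiya [1] showed that they exist for no other $r$; we reuse their divisibility argument. Random pairs of positions are analysed in [3].

For unequal sizes, the work on pairwise balancing that we know of, such as [5], estimates the remaining imbalance and does not reach an exact optimum. The least maximum load can be computed in polynomial time for two sizes [9], and for any fixed number of sizes [6], but those algorithms do not work by pairwise exchanges.

We will prove several lemmas, deducing each theorem when it becomes available. Inequalities between bundles are coordinatewise. The *spread* $D$ of an allocation is its largest load minus its smallest, and $R=\min(M,N)$. The interval spanned by the loads never grows under a simple improvement, so it contains the loads of $A^*$. The two kinds of item play symmetric roles, since loads may be rescaled.

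**LEMMA 1:** If $A$ has no bundle in common with $A^*$, then at most two simple improvements produce a bundle of $A^*$.

*Proof:* If $\ell(x)<\ell(g)<\ell(y)$ and $g\le x+y$, then one improvement of $x,y$ produces $g$. Let $x^-,x^+$ be a lightest and a heaviest bundle of $A$. Every load of $A^*$ lies strictly between theirs. Let $\mu,\nu$ be the largest first and second coordinates occurring in $A$.

*Case I: some $g$ in $A^*$ has $g\le(\mu,\nu)$.* By symmetry assume $m(x^+)>m(g)$, and take $y$ in $A$ with $n(y)\ge n(g)$. If $y$ is lighter than $g$, use $y,x^+$. Suppose $y$ is heavier. If $y=x^+$ or $m(x^-)\ge m(g)$, use $x^-,y$. If $n(x^-)\ge n(g)$, use $x^-,x^+$. Otherwise $z=(m(g),n(x^-))$ has load strictly between those of $x^-$ and $g$. Produce $z$ from $x^-,x^+$, and then $g$ from $z,y$.

*Case II: every $g$ in $A^*$ has $m(g)>\mu$ or $n(g)>\nu$.* No $g$ satisfies both, being lighter than $x^+$. By averaging, a bundle of $A^*$ with least $n$ is of the first kind, and one with least $m$ is of the second. So the lower left boundary of the convex hull of $A^*$ has an edge $gg'$ with $m(g)>\mu$ and $n(g')>\nu$. Let $\lambda$ be the linear form with $\lambda(g)=\lambda(g')=1$. It has positive coefficients and is at least $1$ on $A^*$.

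Let $x,y$ be the two members of $A$ with largest $\lambda$, in that order. Then $\lambda(x)\ge1$ and $\lambda(x+y)\ge\lambda(g+g')$. By symmetry we may assume $m(x+y)\ge m(g)$.

Since $x\le(\mu,\nu)$ and $\lambda(x)\ge1$, the point $x$ lies on or vertically above the segment $gg'$. Hence it is heavier than one of $g,g'$. Also $x\le g+g'$, and $g,g'$ admit no improvement, so $x$ is heavier than both.

Any member of $A$ heavier than $g$ has second coordinate exceeding $n(g)$. So if $y$ is lighter than $g$, the pair $y,x$ produces $g$. Suppose $y$ is heavier. We may assume $m(x^-)<m(x)$, since otherwise $x^-,y$ produces $g$. We may also assume that $x^-,x^+$ produces neither $g$ nor $g'$, which means
$$m(x^-+x^+)<m(g),\qquad n(x^-+x^+)<n(g').$$
As $\ell(x^+)>\ell(g')$, this gives $\ell(x^-)<\ell(g)-1-\alpha$.

Let $z=(m(x),j)$, with $j\le n(x^-)$ as large as possible subject to $\ell(z)<\ell(g)$; the value $j=0$ qualifies. Either $j=n(x^-)$ or $\ell(z)\ge\ell(g)-\alpha$, and in both cases $z$ is heavier than $x^-$. Produce $z$ from $x^-,x$, and then $g$ from $z,y$. This proves the lemma.

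Theorem 1 follows by induction. After a common bundle is deleted, the rest of $A^*$ is the optimum for the rest of $A$, and when two bundles remain one improvement suffices.

The next lemma replaces $\alpha$ by a rational number without changing the process.

**LEMMA 2:** Let $M,N\ge1$ and $M+N\le B$. There are coprime positive integers $P\le2M$ and $Q\le2N$ such that $Qm+Pn$ and $m+\alpha n$ order the lattice points of $[0,M]\times[0,N]$ in the same way. The partial quotients of $P/Q$ after the first are at most $2K(B)+1$. The ratios of $P$, $Q$ and $R$ are bounded in terms of $\alpha$.

*Proof:* Follow the Stern–Brocot path towards $\alpha$, and let $P/Q$ be the first fraction with $P>M$ or $Q>N$. It is the mediant of two fractions with numerators at most $M$ and denominators at most $N$. No other such fraction lies between those two, while $\alpha$ and $P/Q$ both do. This proves the first assertion.

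Either $P/Q$ is an integer, or it equals $[a_0;a_1,\dots,a_j,t]$ with $t\le a_{j+1}$. Since $Q\le2B$, the bound on the partial quotients follows. Finally, $1/(a_1+1)\le P/Q\le a_0+1$, $\min(P,Q)\le2R$ and $\max(P,Q)>R$.

If $MN=0$ we take $P=Q=1$. The following inequality is the heart of Theorem 2.

**LEMMA 3:** Measure loads by $\ell=Qm+Pn$. Put $F(A)=\sum\ell(x_i)^2$ and $E=F(A)-F(A^*)$, and let $G$ be the largest decrease in $F$ obtainable by one best split. Then $E\le Cr^7G$, where $C$ is absolute.

*Proof:* We may assume $G>0$, so $G\ge1$. Put $k=24r$ and $\tau=\sqrt G+k$. Replacing loads $u<u'$ by $u+t,\ u'-t$ decreases $F$ by $2t(u'-u-t)$. Hence no pair in $A$ with loads $u<u'$ can be divided so that one part has load in $[u+\sqrt G,\ u'-\sqrt G]$. Call an allocation with sum $(M,N)$ *stable* if it has this property. Both $A$ and $A^*$ are stable. Moving items one at a time shows that a stable allocation has
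$$D<2\sqrt G+\max(P,Q).\tag{1}$$
Since $E\le rD(A)^2$ and $\tau\le25r\sqrt G$, we may assume $D(A)\ge21r^2\tau$. Then $\max(P,Q)>k$ by (1), and in particular $MN\ne0$.

After possibly interchanging the coordinates, we can find coprime $p\ge1$, $q\ge0$ with
$$1\le\delta:=Qp-Pq\le k,\qquad p\le2P/k.$$
To see this, suppose $P\ge Q$. If $Q\le k$, take $(p,q)=(1,0)$. Otherwise Dirichlet's theorem gives coprime $p,q$ with $1\le q\le Q/k$ and $0<|Qp-Pq|<k$. Then $1\le p\le2P/k$, and we interchange the coordinates if the sign is wrong. Note that $q\ge1$ occurs only when $P,Q>k$.

Put $v=(p,-q)$, so that $\ell(v)=\delta$, and define
$$h=qm+pn,\qquad w=P/p,\qquad w'=Q/q,\qquad \sigma=\delta m/p,\qquad \sigma'=\delta n/q .$$
Then
$$\ell=wh+\sigma=w'h-\sigma',\qquad w\ge k/2,\qquad w<w'\le2w .$$
When $q=0$ we set $\sigma'=\infty$ and omit the relations involving $w'$. The numbers $\sigma(x)$ and $\sigma'(x)$ are the amounts by which the load of $x$ can be lowered and raised by sliding parallel to $v$ within the quadrant.

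Two bundles $x,y$ of a stable allocation satisfy the following.

(a) If $\ell(y)-\ell(x)\ge2\tau$, then $\sigma'(x)<\tau$ or $\sigma(y)<\tau$.

(b) If $\sigma(x+y)\ge3\delta$, $\sigma'(x+y)\ge3\delta$ and $|h(x)-h(y)|\ge2$, then $|\ell(x)-\ell(y)|<3\tau$.

If (a) failed, we could transfer $jv$ from $y$ to $x$ with $\sqrt G\le j\delta\le\tau$, contrary to stability. For (b), take a point $z$ in the closed middle third of the segment $xy$ with $h(z)$ an integer. Then $\sigma'(z)\ge\delta$ and $\sigma(x+y-z)\ge\delta$. For some $0\le t<1$ the point $z+tv$ is a lattice point, and both it and $x+y-z-tv$ are bundles. This division violates stability if the loads of $x,y$ differ by $3\tau$ or more.

We now show that *in a stable allocation with $D\ge20r\tau$, the values of $h$ differ by at most one.*

Put $\beta=\delta w/(4r)$, so $\beta\ge3\delta$. Since $M\ge P/2$ and $N\ge Q/2$, some bundle has $\sigma\ge\beta$ and some bundle has $\sigma'\ge\beta$. Moreover, every bundle satisfies at least one of these two inequalities. Otherwise $q\ge1$ and some bundle has load below $PQ/(2r)$, while the mean load is at least $PQ/r$. This gives $D\ge12\max(P,Q)$, which with (1) contradicts $D\ge20r\tau$.

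Call $x,y$ *partners* if $\sigma(x+y)\ge\beta$ and $\sigma'(x+y)\ge\beta$. By (b) and (a), the loads of partners differ by less than $2w+3\tau$. Any two bundles are partners or have a common partner. Hence $D<4w+6\tau$, so $w\ge4r\tau$ and $\beta\ge\tau$.

Let $x$ be lightest and $y$ heaviest. By (a), $\sigma(y)<\tau$ or $\sigma'(x)<\tau$. We treat the first case. The second is obtained by exchanging $(w,\sigma)$ with $(w',\sigma')$ and reversing the signs of $\ell$ and $h$.

We have $\sigma'(y)\ge\beta$. Put $H=h(y)$. Every load is below $wH+\tau$, so every bundle has $h\le H$, with strict inequality if $\sigma\ge\tau$. Suppose some $z$ has $h(z)\le H-2$.

If $\sigma(z)\ge3\delta$, then (b) gives $\ell(z)>\ell(y)-3\tau$, whence $\sigma(z)>2w-3\tau\ge\tau$. Applying (a) to $x,z$ gives $\sigma'(x)<\tau$. Hence $\sigma(x)\ge\beta$, and $w'h(x)<\ell(x)+\tau\le\ell(z)\le w'h(z)$. Now (b) applies to $x,y$ and gives $D<3\tau$, which is false.

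So every such $z$ has $\sigma(z)<3\delta$, and therefore $\sigma'(z)\ge\beta$. It follows that a bundle $z'$ with $\sigma(z')\ge\beta$ has $h(z')=H-1$. Then $\ell(z')-\ell(z)\ge w$, and $z,z'$ contradict (a). The assertion is proved.

Apply it to $A$, again taking the case $\sigma(y)<\tau$. The sum of the values of $h$ is the same for $A$ and $A^*$, so some bundle of $A^*$ has $h\ge h(y)$. Its load exceeds $\ell(y)-\tau$, and $\ell(y)$ exceeds the mean load by at least $D(A)/r$. Thus $D(A^*)\ge20r\tau$, and the assertion applies to $A^*$ too.

Consequently $A$ and $A^*$ have the same multiset of values of $h$. After renumbering, $x_i^*=x_i+t_iv$ with integers $t_i$ of sum zero. Decompose $(t_i)$ into at most $r-1$ integer transfers, each from an index with $t_i<0$ to one with $t_i>0$. Each transfer is feasible by itself. By convexity, the sum of the decreases in $F$ which they give separately is at least $E$. Hence $E\le(r-1)G$, and the lemma is proved.

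We can now prove Theorem 2. A random best split multiplies the expected value of $E$ by at most $1-1/(Cr^9)$. Also $E$ is an integer, which vanishes only at the optimum. So the probability of not having finished after $t$ steps is at most
$$E\exp(-t/Cr^9),\tag{2}$$
where initially $E\le B^4$. This bounds $\overline T$. There are at most $(B+1)^{2r}$ initial allocations, and at most $B^2+1$ orderings of $[0,B]^2$ as $\alpha$ varies. So for some $t=O(r^{10}\log B)$, a random schedule of length $t$ succeeds for all of them with positive probability.

From now on $c$ and $C$ denote positive constants depending on $r$ and $\alpha$, not always the same ones.

**LEMMA 4:** Let $r\ge3$. Then $T(B)\ge c\log K(B)$. If $r$ is not a power of two, then $T(B)\ge c\log B$.

*Proof:* Since $T(B)\ge1$, additive constants do not matter. For the second assertion, put $r2^L$ items of size $1$ in one bundle. After at most $L$ best splits, every bundle still contains a multiple of $r$ items. In the optimum each contains $2^L$, which is not such a multiple.

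For the first assertion, fix $j\ge1$ and put $t=\min(a_{j+1},B/q_j)$. Write the load as $am+bn$ with $\{a,b\}=\{1,\alpha\}$. Name the coordinates so that $\delta=ap-bq>0$, where $\{p,q\}=\{p_j,q_j\}$. Then $\delta<1/(a_{j+1}q_j)$. With $v=(p,-q)$ and $h=qm+pn$ we have $p\ell=bh+\delta m$.

Let $S=3\cdot2^L$ and $y=(0,q(S+1))$. Let $z_0$ be the lattice point with $h(z_0)=h(y)-1$ and $0\le m(z_0)<p$. The points $z_i=z_0+iv$, $0\le i\le S$, are bundles. Start from $z_0,z_0,z_S$ and $r-3$ copies of $y$.

If $S\le ct$, then $M+N\le B$ and $\delta M<b$. Bundles with $m\le M$ are then ordered by $h$ first and $m$ second, so no pair $z_i,y$ admits an improvement. During the first $L$ steps, every improvement therefore replaces some $z_i,z_{i'}$ by two copies of $z_{(i+i')/2}$. The three indices remain multiples of $3$ with sum $3\cdot2^L$. So two of them differ by at least $3$, and the allocation is not optimal. Hence $T(B)\ge\log_2t-C$, which proves the lemma.

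For the upper bounds we need to know how accurate a best split is. Write $|d|$ for the maximum norm, and put $\rho(s)=1+\min(m(s),n(s))$. The *difference* of a best split is its heavier part minus its lighter part.

**LEMMA 5:** Let $\ell=m+\theta n$. Suppose either that $\theta=P/Q$ as in Lemma 2 and $K=K(B)$, or that $\theta=\alpha$ has bounded partial quotients, $K=2$ and $Q=\infty$. Then:

(i) $|\ell(d)|\ge c/(K|d|)$ for integer vectors $d$ with $0<|d|<Q$;

(ii) the difference $d$ of the best split of a pair with sum $s\le(M,N)$ satisfies
$$\ell(d)\le\max(1,\theta),\qquad \ell(d)\le CK/\rho(s),\qquad |d|\le C\rho(s).$$

*Proof:* Part (i) is the usual lower bound for the distance from $n\theta$ to an integer in terms of the partial quotients. In (ii), the first inequality follows by moving items one at a time. The third follows from the first, since $|m(d)|\le m(s)$ and $|n(d)|\le n(s)$.

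For the second we may suppose $\rho(s)$ is large. Take the last convergent of $\theta$ with denominator $q\le c\rho(s)$, where $c$ is small. Then $q\ge\rho(s)/(CK)$. Any $q$ consecutive multiples of $\theta$ come within $2/q$ of every real number modulo $1$. So there is a lattice point with $|n-n(s)/2|\le q$ whose load is within $2/q$ of $\ell(s)/2$. As $c$ is small, this point lies between $0$ and $s$.

Now let $r=2^\kappa$. A *butterfly* consists of $\kappa$ rounds, starting with $r$ groups of one position each. In each round the groups are merged in twos, by making best splits along any perfect matching between the two groups.

A split with difference $d$ replaces $x,y$ by $(x+y\pm d)/2$. Put $\bar x=(M,N)/r$. Induction on the rounds gives two facts about the end of a butterfly:

* each $x_i-\bar x$ is a rational linear combination of the differences in that butterfly, with coefficients depending only on the pattern of the splits;
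* if all those differences have load at most $\varepsilon$, the spread is at most $\kappa\varepsilon$.

In particular, any butterfly leaves $D\le C$.

**LEMMA 6:** Let $r=2^\kappa$, $M+N\le B$, $K=K(B)$ and $\ell=m+(P/Q)n$. From any allocation, some sequence of at most $C$ best splits leads to $D\le K^C/Q$.

*Proof:* Begin with a butterfly. Since $Q\le C(R+1)$ and $K\ge2$, we are done unless $R$ exceeds a large fixed power of $K$.

Only boundedly many numbers occur as coordinates in the allocations reachable by $r(\kappa r+2)$ further splits. So, given a large constant $C_0$, we can choose $\Lambda\ge1$ with $R/K^C\le\Lambda\le R/K^{C_0}$ such that none of these numbers lies in $(\Lambda,K^{C_0}\Lambda]$.

Call a bundle *$m$-poor* if $m\le\Lambda$, and *$n$-poor* if $n\le\Lambda$. No bundle is both, since all loads are at least $R/r-C$. Call a pair *good* unless both members are poor of the same kind. A best split turns a good pair into a good pair, and two $n$-poor bundles into two $n$-poor bundles. By Lemma 5, the difference for a good pair has load at most
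$$\varepsilon=CK^{1-C_0}/\Lambda,$$
where this $C$ does not depend on $C_0$. It suffices to perform a butterfly in which every difference has load at most $\varepsilon$.

*Case I: at most half the bundles are poor of each kind.* List the $m$-poor bundles first and the $n$-poor last, and pair the $i$th with the $(i+r/2)$th. All these pairs are good. From then on each group is a union of good pairs, so at most half of it is poor of each kind. Two such groups can be matched in good pairs, by listing one in the order just used and the other in reverse. This gives the required butterfly.

*Case II: more than half are $n$-poor, say.* Call these simply poor, and the others rich. There is a rich bundle, since $N>r\Lambda$. We show how either to finish or to reduce the number of poor bundles.

Start a butterfly which never pairs two rich bundles. Unless some split produces two rich bundles, which is the desired reduction, each group remains at most half rich and we can continue. As long as all poor bundles are congruent modulo $2$, each pair is either good or is halved exactly. If this persists to the end, we have finished.

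Suppose instead that at some moment there are poor bundles $x\not\equiv x'\pmod 2$, and let $z$ be rich. We claim that one of the pairs $z,x$ and $z,x'$ splits into two rich bundles. Otherwise their best splits contain poor bundles $y$ and $y'$ respectively, and
$$d=(2y-x-z)-(2y'-x'-z)$$
satisfies $|\ell(d)|\le2\varepsilon$ and $|n(d)|\le3\Lambda$. Hence $|d|\le C\Lambda<Q$. Also $d\ne0$, by parity. For large $C_0$ this contradicts Lemma 5(i).

After fewer than $r/2$ reductions, exactly half the bundles are $n$-poor, and Case I applies. This proves the lemma.

We now prove Theorem 3. The lower bounds are given by Lemma 4, and the upper bound $C\log B$ by Theorem 2. Let $r=2^\kappa$. From any state, the random process follows the sequence of Lemma 6 with probability at least $c$. So after a bounded expected number of steps, $D\le K^C/Q$. In the units of Lemma 3 this gives $E\le K^C$. By (2), the expected number of remaining steps is at most $C\log K$.

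Finally, for almost every $\alpha$ and all large $j$, the metric theory of continued fractions [8] gives $\log q_j\asymp j$ and $j^{1/2}\le\max_{i\le j}a_i\le j^2$. Hence $\log K(B)\asymp\log\log B$.

Theorem 4 needs a different argument, since a schedule cannot see which bundles are poor. Let $W$ be the following schedule. First run a sorting network, for example bubble sort. Then, for $j=1,\dots,r-1$ in turn, run through all pairs $i\le j<i'$.

If $W$ makes no improvement, it sorts the bundles and then tests every pair. So $W$ improves every allocation which is not optimal. We return to $\ell=m+\alpha n$, and put $V=\sum\ell(x_i-\bar x)^2$, so that $V\asymp D^2$.

**LEMMA 7:** Let $\alpha$ have bounded partial quotients, and fix $D_0$. There are $C,\eta>0$ such that $W$ multiplies $V$ by at most $1-\eta$ whenever $D\le D_0$ and $DR\ge C$.

*Proof:* Suppose $V$ falls by less than $\eta V$. Each split then sorts its two loads and moves each by at most $\sqrt{\eta V}$. Initially there is a gap of length at least $D/r$ between consecutive loads; call the loads on its two sides low and high. For small $\eta$, the two classes stay $D/(2r)$ apart throughout $W$.

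After the sorting network, the low loads occupy positions $1,\dots,j$ for some $j$. In the $j$th batch every low position meets every high one. By Lemma 5(ii), the sum of each such pair has a coordinate at most $\Lambda=C/D$. Define poor bundles by this threshold.

If some bundle is poor of both kinds, the mean load is at most $C\Lambda+D$, so $R\le C\Lambda$. Otherwise the four bundles involved in each of these meetings are poor of one and the same kind. Then all $r$ bundles are poor of that kind, so $R\le r\Lambda$. In both cases $DR$ is bounded, which proves the lemma.

We are now ready to prove Theorem 4. Necessity follows from Lemma 4, because $K(B)$ is bounded only if the partial quotients are.

For sufficiency, fix one butterfly, and let a *block* be $W$ followed by that butterfly. Perform the butterfly once and then repeat the block. Let $A_t$ be the allocation after $t$ blocks, and $D_t\le C$ its spread. We claim that a bounded number of blocks optimizes every input.

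Suppose not, and take a sequence of inputs whose $\nu$th member is not optimal after $\nu$ blocks. All quantities below are sequences in $\nu$, and all asymptotic notation refers to $\nu\to\infty$.

By Lemma 5(i), distinct bundles available after the first butterfly have loads at least $c/(R+1)$ apart. So if $D_t(R+1)$ is bounded, only boundedly many allocations remain reachable, and boundedly many more blocks finish. It follows that $D_tR\to\infty$ for each fixed $t$. By Lemma 7, for fixed $t\ge t_0$ and large $\nu$,
$$D_t\le C(1-\eta)^{(t-t_0)/2}D_{t_0}.\tag{3}$$

Each step of the infinite schedule has a sum $s$ and a difference $d$. Call it an *$n$-step* if $n(s)\le m(s)$, and an *$m$-step* otherwise. By a diagonal argument we pass to a subsequence along which:

* the kind of each step is eventually constant;
* the ratio of the numbers $\rho(s)$ for any two steps converges in $[0,\infty]$;
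* each rational combination of finitely many differences is eventually zero or eventually nonzero.

Two steps have the same *scale* if the ratio of their numbers $\rho(s)$ has a finite positive limit. The scales are totally ordered, and we represent each by one of its sequences $\gamma\ge1$.

Let $Y_\gamma$ be the rational span of the differences of the steps of scale $\gamma$. By Lemma 5(ii), each $y\in Y_\gamma$ has $|y|=O(\gamma)$ and $\ell(y)=O(1/\gamma)$. Its denominators are bounded, so by Lemma 5(i) a nonzero $y$ has
$$|y|\asymp\gamma,\qquad|\ell(y)|\asymp1/\gamma .$$
Hence the sum of the spaces $Y_\gamma$ is direct.

After the first butterfly, every bundle therefore has a unique expression
$$x=\bar x+\sum_\gamma x^\gamma,\qquad x^\gamma\in Y_\gamma,$$
with finitely many nonzero components. A step averages the two components at every scale other than its own. We also have the following.

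(c) If $x,x'$ are inputs or outputs of $n$-steps after the first butterfly, of scales at most $\gamma$, then their components at all scales above $\gamma$ agree. The same holds for $m$-steps.

Indeed $n(x-x')=O(\gamma)$ and $\ell(x-x')=O(1)$, so $|x-x'|=O(\gamma)$.

Let $\gamma_t$ be the least scale at which some bundle of $A_t$ has a nonzero component. Then $D_t\asymp1/\gamma_t$, so the scales $\gamma_t$ do not decrease. We distinguish two cases.

*Case I: infinitely many of the $\gamma_t$ are distinct.* Discard those occurring in the first butterfly, and for each remaining scale consider the first step of that scale. Infinitely many of these steps are of one kind, say $n$-steps. Let their scales be $\gamma^{(0)}<\gamma^{(1)}<\cdots$, and let $z$ be an input of the one of scale $\gamma^{(0)}$.

For $i\ge1$, let $s$ be the sum in the step of scale $\gamma^{(i)}$. Then $n(s-2z)\asymp\gamma^{(i)}$. By (c), $s-2z$ has no component above $\gamma^{(i)}$, so its component at $\gamma^{(i)}$ is nonzero. The two inputs of this step have no component at that scale, since it is the first such step. Hence $z$ has one. This holds for every $i\ge1$, whereas $z$ has only finitely many nonzero components.

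*Case II: $\gamma_t=\gamma$ for all $t\ge t_0$.* The constants below may depend on our sequence of inputs, but not on the step or on $t$. Each inequality holds for large $\nu$.

From $A_{t_0}$ onwards the spread is at most $C/\gamma$. So no bundle has a nonzero component below $\gamma$, and $|\ell(x^\gamma)|\le C/\gamma$. Put
$$\Psi=\sum_i|n(x_i^\gamma)| .$$
A step of any other scale does not increase $\Psi$.

If $n$-steps of scale $\gamma$ occur after $A_{t_0}$, fix a bundle $z$ involved in one. By (c), any bundle $x$ involved in such a step has $x-z=x^\gamma-z^\gamma$. Since $n(x)\ge0$, the number $|n(x^\gamma)|$ is within $C\gamma$ of $n(x)$. The step preserves the sum of the two numbers $n(x)$, so it increases $\Psi$ by at most $C\gamma$. For $m$-steps the same reasoning applies: since $\alpha n=\ell-m$, the number $\alpha|n(x^\gamma)|$ is within $C\gamma$ of $m(x)$.

Thus $\Psi\le Ct\gamma$ throughout block $t>t_0$, and every step of scale $\gamma$ in that block has $\rho(s)\le Ct\gamma$. Now $A_t$ has a nonzero component at scale $\gamma$. So the butterfly which produced it contains a step of scale $\gamma$ with $d\ne0$. By Lemma 5,
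$$D_{t-1}\ge\ell(d)\ge\frac c{|d|}\ge\frac{c}{t\gamma}.$$
For large $t$ this contradicts (3). This completes the proof of Theorem 4.

Several quantitative questions remain. The bound in Theorem 1 is correct to within a factor of two, since $r-1$ improvements are needed when $r$ items start in one bundle. It is exact for $r=3$ and $1<\alpha<2$, as the allocation $(0,0),(3,0),(0,3)$ shows. We do not know the exact value for large $r$. We have made no attempt to optimize the powers of $r$ in Theorem 2.

The proof of Theorem 4 gives an explicit block, but no explicit number of repetitions. For one size there are counting networks with $O(r\log^2r)$ splits [2]. It would be interesting to know whether a schedule of nearly linear length exists for, say, the golden ratio.

**References**

[1] E. Aharonson and H. Attiya, Counting networks with arbitrary fan-out, *Distributed Computing* 8 (1995), 163–169.

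[2] J. Aspnes, M. Herlihy and N. Shavit, Counting networks, *J. ACM* 41 (1994), 1020–1048.

[3] P. Berenbrink, T. Friedetzky, D. Kaaser and P. Kling, Simple load balancing, arXiv:1808.05389.

[4] S. A. Burr and R. L. Graham, On a class of equivalent linear and nonlinear integer programming problems, in *Combinatorial Theory and its Applications* (Balatonfüred, 1969), Colloq. Math. Soc. János Bolyai 4.

[5] Ö. Demirel and I. F. Sbalzarini, Balancing indivisible real-valued loads in arbitrary networks, arXiv:1308.0148.

[6] M. X. Goemans and T. Rothvoss, Polynomiality for bin packing with a constant number of item types, arXiv:1307.5108.

[7] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, Cambridge University Press, 1934.

[8] A. Ya. Khinchin, *Continued Fractions*, University of Chicago Press, 1964.

[9] S. T. McCormick, S. R. Smallwood and F. C. R. Spieksma, A polynomial algorithm for multiprocessor scheduling with two job lengths, *Math. Oper. Res.* 26 (2001), 31–49.
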